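\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\mathrm d}
\newcommand{\Pois}{\mathrm{Pois}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Mixed Poisson asymptotics via arrival epochs]{Exact asymptotics of mixed Poisson random variables:\\ a short proof via arrival epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Overdispersed arrivals can be modeled by a Poisson process whose rate is redrawn $N^\alpha$ times per unit of time. For light-tailed i.i.d.\ rates with sample mean $\overline X_{N^\alpha}$, and a level $a$ above their expectation, Heemskerk, Kuhn and Mandjes found the exact asymptotics of
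\[P_N(a):=\PP\big(\Pois(N\overline X_{N^\alpha})\geqslant Na\big)\]
for $\alpha>3$ and for $\alpha<\frac13$. We give one short, self-contained proof of both results, valid for $\alpha>2$ and $\alpha<\frac12$. The assumptions are theirs: $Na$ is an integer in the first case, and in the second the rates are non-lattice and can be exponentially twisted to have mean $a$. Once the count is replaced by an arrival epoch, both cases concern a non-lattice random walk plus a vanishing independent term. Neither the Bahadur--Rao theorem nor an Edgeworth expansion is used. Under corresponding assumptions, the method also gives a saddlepoint formula for every $\alpha>0$ and, for $\alpha=1$ and continuous service-time distributions, the exact asymptotics of the associated infinite-server queue.
\end{abstract}

\maketitle

\section{Introduction}

Arrival counts in service systems often have a variance well above their mean, which a Poisson process of constant rate cannot reproduce. The model of \cite{HLM} creates the additional variability by cutting the unit time interval into $N^\alpha$ equal slots and using the rate $NX_i$ in slot $i$, where the $X_i$ are i.i.d., non-negative and light-tailed. Heemskerk, Kuhn and Mandjes \cite{HKM} analyzed two rare events in this model.

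\medskip

1.\ {\it Number of arrivals.} Their main result concerns the probability $P_N(a)$ of seeing at least $Na$ arrivals, where $a>\nu:=\E X_i$. Under the conditions recalled in Section~\ref{sec:P}, it says that one of the two sources of randomness can be ignored when the time scales are far apart. For $\alpha>3$ the probability $P_N(a)$ is asymptotic to the tail of a $\Pois(N\nu)$ variable, and for $\alpha<\frac13$ to the tail of the sample mean of the $X_i$. For $\alpha\in(2,3]$ and $\alpha\in[\frac13,\frac12)$ the same expressions are shown to be asymptotic lower bounds \cite[Props.\ 2.1 and 2.2]{HKM}.

\medskip

2.\ {\it Number of customers in an infinite-server queue.} If the arrivals enter an initially empty infinite-server system, the number present at time $1$ is again mixed Poisson. Its exact asymptotics are given in \cite[Prop.\ 5.1]{HKM} for $\alpha=1$ and a twice differentiable service-time distribution function.

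\medskip

We know of two proofs of the main result. The one in \cite{HKM} cuts the range of the sample mean at distance $N^\delta$ from its most likely value on the rare event, and derives an upper and a lower bound in each regime. It combines Chernoff bounds with the lattice and the non-lattice Bahadur--Rao theorem \cite{BR}, both applied with parameters that move with $N$. The thresholds $3$ and $\frac13$ come from conflicting demands on $\delta$. Later, Heemskerk and Mandjes \cite{HM1} treated compositions of two L\'evy processes, which for infinitely divisible $X_i$ covers all $\alpha$, and found the true thresholds $2$ and $\frac12$; see \cite{HM2} for the queue. Their proof expands an $N$-dependent twist in a power series and develops Edgeworth expansions under the twisted measure, with several cases according to the time scale and an adaptation for lattice variables.

Our proof starts from the textbook fact that there are at least $k$ arrivals precisely when the $k$-th arrival comes in time. This turns $P_N(a)$ into the probability that a mean of $N^\alpha$ rates exceeds an independent mean of about $Na$ exponential variables. The smaller of the two samples produces the large deviation, and the larger one is only a perturbation. The fast and slow regimes are therefore one statement, with the two samples interchanged. No truncation is needed, the twist is fixed, and the lattice case disappears because exponential variables have a density.

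The tools are classical. Exponential twisting is used as in \cite{BR}. The one analytic step, Lemma~\ref{lem:local}, is a local limit theorem of the type due to Shepp \cite{Shepp} and Stone \cite{Stone}, and we prove it by Breiman's device of a test function with compactly supported Fourier transform \cite[Ch.~10]{Breiman}. Chaganty and Sethuraman \cite{CS} derived exact large deviations of general sequences from such local limit theorems; see \cite{CKKJ} for ratios of independent variables. What we add is the reduction that lets a single short argument handle both regimes. Beyond elementary facts, this argument takes for granted only the central limit theorem, Fourier inversion and L\'evy's continuity theorem.

The paper is organized as follows. Sections~\ref{sec:walk}--\ref{sec:slow} contain the complete proof of the main result, for $\alpha>2$ and $\alpha<\frac12$. The remainder is not needed for it, and shows that the same lemma also handles the other values of $\alpha$ (Section~\ref{sec:mid}) and the queue with $\alpha=1$ (Section~\ref{sec:Q}).

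\section{Asymptotics of $P_N(a)$}\label{sec:P}

For a random variable $Y$ write $\Lambda_Y(\vartheta):=\log\E\,\e^{\vartheta Y}$; its domain is the set on which it is finite. Throughout, $X_1,X_2,\ldots$ are i.i.d.\ copies of a variable $X\geqslant0$ with mean $\nu>0$, and $\Lambda_X$ is finite near the origin. We let $N\to\infty$ through values for which $n:=N^\alpha$ is an integer, and put $k:=\lceil Na\rceil$ and $\overline X_n:=n^{-1}\sum_{i=1}^nX_i$. In this section $a>\nu$, and
\[P_N(a):=\PP\big(\Pois(N\overline X_n)\geqslant Na\big),\qquad p_N(a):=\PP\big(\Pois(N\overline X_n)=Na\big).\]
A variable is non-lattice if it is not concentrated on a set $x_0+d\,\mathbb Z$. Equivalently, its characteristic function has modulus less than $1$ away from the origin. Where indicated we impose the Bahadur--Rao condition, which is a standing assumption in \cite{HKM}:
\begin{itemize}
\item[(A)] $X$ is non-lattice, and $\Lambda_X'(\vartheta^\star)=a$ for some $\vartheta^\star$ in the interior of the domain of $\Lambda_X$.
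\end{itemize}
Since $a>\nu$, we then have $\vartheta^\star>0$.

Two identities will be used. Let $E_1,E_2,\ldots$ be i.i.d.\ standard exponential variables, independent of the $X_i$, so that $\Gamma_k:=E_1+\cdots+E_k$ is the $k$-th epoch of a unit-rate Poisson process. If $R\geqslant0$ is independent of the $E_j$ and $T:=R-\Gamma_k$, then
\begin{equation}\label{dual}
\begin{aligned}
\PP(\Pois(R)\geqslant k)&=\PP(T\geqslant0),\\
\PP(\Pois(R)=k)&=\PP(0\leqslant T<E_{k+1})=\E\big[\e^{-T};T\geqslant0\big].
\end{aligned}
\end{equation}
Next, for any $T$ and $\vartheta>0$ with $\E\,\e^{\vartheta T}<\infty$, the $\vartheta$-twisted measure $\dd\Q:=\e^{\vartheta T}\dd\PP/\E\,\e^{\vartheta T}$ satisfies
\begin{equation}\label{twist}
\E\big[\e^{-bT};T\geqslant0\big]=\E\,\e^{\vartheta T}\cdot\E_\Q\big[\e^{-(\vartheta+b)T};T\geqslant0\big],\qquad b\geqslant0.
\end{equation}
Tail probabilities correspond to $b=0$ and point probabilities to $b=1$. If $T$ is a sum of independent terms, then under $\Q$ these remain independent and each of them is twisted by $\vartheta$.

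\subsection{A perturbed random walk}\label{sec:walk}

The first lemma evaluates the last factor in \eqref{twist}.

\begin{lemma}\label{lem:local}
Let $m=m_N\to\infty$, and let $T_N$ have characteristic function $\varphi_N$. Suppose that
\begin{itemize}
\item[(i)] $T_N/\sqrt m$ converges in distribution to a centered normal variable with variance $\sigma^2>0$;
\item[(ii)] for every $L>0$ there is a $c>0$ such that $|\varphi_N(t)|\leqslant\e^{-cmt^2}$ for $|t|\leqslant L$ and all large $N$.
\end{itemize}
Then, for every $\beta>0$,
\[\E\big[\e^{-\beta T_N};T_N\geqslant0\big]\sim\frac1{\beta\sigma\sqrt{2\pi m}}.\]
\end{lemma}

\begin{proof}
Put $g(t):=\frac14(\max\{1-|t|,0\})^2$ and
\[h(x):=\int g(t)\,\e^{\ii tx}\,\dd t=\frac{x-\sin x}{x^3},\qquad h(0)=\tfrac16.\]
The function $h$ is continuous and strictly positive, and $x^2h(x)\to1$ as $|x|\to\infty$. For fixed $y\in\mathbb R$,
\begin{align*}
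\sqrt m\;\E\big[h(T_N)\,\e^{\ii yT_N}\big]&=\int g\Big(\frac u{\sqrt m}-y\Big)\,\varphi_N\Big(\frac u{\sqrt m}\Big)\,\dd u\\
&\longrightarrow\ g(-y)\,\frac{\sqrt{2\pi}}{\sigma}=\int\frac{h(x)}{\sigma\sqrt{2\pi}}\,\e^{\ii yx}\,\dd x.
\end{align*}
The first equality is Fubini's theorem and the last is Fourier inversion. The limit follows from (i) by dominated convergence, since (ii) with $L=|y|+1$ bounds the integrand by $\e^{-cu^2}$.

By L\'evy's continuity theorem, the finite measures $\sqrt m\,h(x)\,\PP(T_N\in\dd x)$ therefore converge weakly to $h(x)\,\dd x/(\sigma\sqrt{2\pi})$. Now integrate the function $\e^{-\beta x}1_{\{x\geqslant0\}}/h(x)$, which is bounded and is continuous except at $0$.
\end{proof}

Condition (ii) is easy to meet. If $\chi$ is the characteristic function of a non-lattice variable with finite variance, then $(1-|\chi(t)|)/t^2$ is continuous and positive for $t\ne0$, and tends to half the variance as $t\to0$. Hence for every $L$ there is a $c>0$ with
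\begin{equation}\label{chi}
|\chi(t)|\leqslant1-ct^2\leqslant\e^{-ct^2},\qquad|t|\leqslant L.
\end{equation}
So (ii) holds for a sum of $m$ independent copies of this variable. It continues to hold when any independent term is added, because this can only decrease $|\varphi_N|$. That is why the perturbation in the next lemma requires no error estimates.

\begin{lemma}\label{lem:walk}
Let $U_1,U_2,\ldots$ be i.i.d.\ copies of a non-lattice variable $U$, and let $\Lambda_U'(\vartheta)=0$ for some $\vartheta>0$ in the interior of the domain of $\Lambda_U$. Let $W_N$ be independent of the $U_j$, with $\E\,\e^{zW_N}\to1$ for every real $z$. If $m=m_N\to\infty$, then $T_N:=U_1+\cdots+U_m+W_N$ satisfies, for every $b\geqslant0$,
\[\E\big[\e^{-bT_N};T_N\geqslant0\big]\sim\frac{\e^{m\Lambda_U(\vartheta)}}{(\vartheta+b)\sqrt{2\pi m\Lambda_U''(\vartheta)}}.\]
\end{lemma}

\begin{proof}
Apply \eqref{twist} to $T_N$. The first factor is $\e^{m\Lambda_U(\vartheta)}\,\E\,\e^{\vartheta W_N}\sim\e^{m\Lambda_U(\vartheta)}$. Under $\Q$ the variables $U_1,\ldots,U_m$ are i.i.d.\ and independent of $W_N$, with a fixed non-lattice law of mean $0$ and variance $\Lambda_U''(\vartheta)$. Moreover, $\E_\Q\,\e^{\pm W_N}=\E\,\e^{(\vartheta\pm1)W_N}/\E\,\e^{\vartheta W_N}\to1$. Thus $\E_\Q[\cosh W_N-1]\to0$, and $W_N\to0$ in probability under $\Q$. The central limit theorem now gives (i), and \eqref{chi} gives (ii). Lemma~\ref{lem:local} with $\beta=\vartheta+b$ evaluates the second factor.
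\end{proof}

\subsection{Fast regime}\label{sec:fast}

Let $\alpha>2$ and $k=Na$. The exponential variables form the walk and the rates form the perturbation:
\[N\overline X_n-\Gamma_k=\sum_{j=1}^k\Big(\frac\nu a-E_j\Big)+W_N,\qquad W_N:=N(\overline X_n-\nu).\]
For fixed $z$,
\[\log\E\,\e^{zW_N}=n\Lambda_X(zN/n)-zN\nu=O(N^2/n)\to0.\]
For $U=\nu/a-E_1$ we have $\Lambda_U(\vartheta)=\vartheta\nu/a-\log(1+\vartheta)$. Its derivative vanishes at $\vartheta=a/\nu-1$, where $\Lambda_U''(\vartheta)=(\nu/a)^2$ and $a\Lambda_U(\vartheta)=a-\nu-a\log(a/\nu)$. By \eqref{dual}, Lemma~\ref{lem:walk} with $m=Na$ and $b\in\{0,1\}$ proves the first half of the main result.

\begin{proposition}\label{prop:fast}
Let $\alpha>2$ and $I(a\,|\,\nu):=a\log(a/\nu)-a+\nu$. As $N\to\infty$ with $Na$ an integer,
\[P_N(a)\sim\frac{\e^{-NI(a\,|\,\nu)}}{(1-\nu/a)\sqrt{2\pi aN}},\qquad p_N(a)\sim\frac{\e^{-NI(a\,|\,\nu)}}{\sqrt{2\pi aN}}.\]
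\end{proposition}

\subsection{Slow regime}\label{sec:slow}

Let $\alpha<\frac12$ and assume (A). Now the rates form the walk and the exponential variables form the perturbation:
\[\frac nN\big(N\overline X_n-\Gamma_k\big)=\sum_{i=1}^n(X_i-a)+W_N,\qquad W_N:=n\Big(a-\frac{\Gamma_k}N\Big).\]
For fixed $z$, since $k=Na+O(1)$,
\[\log\E\,\e^{zW_N}=zna-k\log(1+zn/N)=O(n^2/N)\to0.\]
By \eqref{dual}, Lemma~\ref{lem:walk} with $U=X-a$, $\vartheta=\vartheta^\star$, $m=n$ and $b=0$ proves the second half.

\begin{proposition}\label{prop:slow}
Let $\alpha<\frac12$, assume {\rm(A)}, and put $I_X(a):=\vartheta^\star a-\Lambda_X(\vartheta^\star)$. As $N\to\infty$,
\[P_N(a)\sim\frac{\e^{-N^\alpha I_X(a)}}{\vartheta^\star\sqrt{2\pi\Lambda_X''(\vartheta^\star)}\;N^{\alpha/2}}.\]
\end{proposition}

\begin{rem}
These two statements contain \cite[Props.\ 2.1 and 2.2]{HKM}, and turn the lower bounds given there for $\alpha\in(2,3]$ and $\alpha\in[\frac13,\frac12)$ into asymptotic equalities. (The factor $1-\nu/a$ is misprinted as the negative number $1-a/\nu$ in the arXiv version of \cite{HKM}.) Our proof uses only the mean and variance of the twisted law. It therefore also applies if $\vartheta^\star$ is an endpoint of the domain, with one-sided derivatives $\Lambda_X'(\vartheta^\star)=a$ and $\Lambda_X''(\vartheta^\star)<\infty$.\hfill$\diamondsuit$
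\end{rem}

\begin{rem}
For non-degenerate $X$ the formulas fail at the thresholds. Indeed, $\E\,\e^{zW_N}$ tends to $\exp(\frac12z^2\Var X)$ if $\alpha=2$, and to $\exp(\frac12az^2)$ if $\alpha=\frac12$. Then $\E_\Q\cosh W_N$ is bounded for large $N$, which still suffices for (i). The only change is that the limit of $\E\,\e^{\vartheta W_N}$ appears as an extra factor. It equals $\exp(\frac12(a/\nu-1)^2\Var X)$ and $\exp(\frac12a(\vartheta^\star)^2)$, respectively.\hfill$\diamondsuit$
\end{rem}

\begin{rem}
In \cite[Prop.\ 2.3]{HKM} the slow regime is also considered for $b_+:=\operatorname{ess\,sup}X<a$, under the hypothesis that the rate function $I_X$ has a finite derivative at $b_+$. No non-degenerate $X$ satisfies this hypothesis: $\Lambda_X'$ is an increasing bijection from $[0,\infty)$ to $[\nu,b_+)$ with inverse $I_X'$, so $I_X'(x)\to\infty$ as $x\uparrow b_+$. We therefore leave that statement aside.\hfill$\diamondsuit$
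\end{rem}

\subsection{Intermediate range}\label{sec:mid}

For $\alpha\in[\frac12,2]$ neither sample is negligible, but Lemma~\ref{lem:local} still applies if we twist to the exact saddlepoint. The argument works for every $\alpha>0$. Let $k=Na$ and $m:=\min\{n,N\}$, and assume (A) if $\alpha\leqslant1$. The cumulant-generating function of $\overline X_n-\Gamma_k/N$ and its derivative are
\[K_N(s):=n\Lambda_X(s/n)-Na\log(1+s/N),\qquad K_N'(s)=\Lambda_X'(s/n)-\frac a{1+s/N}.\]
The derivative is strictly increasing and is negative at $0$. It is non-negative at $N(a/\nu-1)$ if $\alpha>1$ and $N$ is large, and at $n\vartheta^\star$ if $\alpha\leqslant1$. So it has a unique zero $s_N>0$, and $s_N=O(m)$. The equation $K_N'(s_N)=0$ then shows that $s_N/m$ tends to $a/\nu-1$ if $\alpha>1$, tends to $\vartheta^\star$ if $\alpha<1$, and is constant if $\alpha=1$. In each case $s_N/n$ tends to an interior point of the domain of $\Lambda_X$.

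We apply \eqref{twist} to $T_N:=s_N(\overline X_n-\Gamma_k/N)$ with $\vartheta=1$ and $b=0$. Under $\Q$, the cumulant-generating function of $T_N$ is $\kappa_N(z):=K_N((1+z)s_N)-K_N(s_N)$. Here $\kappa_N'(0)=0$, and
\[\frac{\kappa_N''(0)}m=\frac{s_N^2K_N''(s_N)}m=\Big(\frac{s_N}m\Big)^2\Big(\frac mn\,\Lambda_X''(s_N/n)+\frac mN\,\frac a{(1+s_N/N)^2}\Big)\]
has a limit $\sigma^2\in(0,\infty)$. Also $\kappa_N'''(z)=O(m^3(n^{-2}+N^{-2}))=O(m)$, uniformly in a fixed neighborhood of $0$. By Taylor's theorem $\kappa_N(z/\sqrt m)\to\frac12\sigma^2z^2$ for every real $z$, which gives (i). For (ii) it suffices to look at one of the two samples.
\begin{itemize}
\item[$\circ$] Let $\alpha\geqslant1$. Under $\Q$ the $am$ variables $s_NE_j/N$ are exponential with mean $s_N/(N+s_N)$, and this mean has a positive limit. So (ii) follows from \eqref{chi} for the standard exponential law.
\item[$\circ$] Let $\alpha<1$ and $\vartheta_N:=s_N/n\in(0,\vartheta^\star]$. Write $\chi$ and $\chi_N$ for the characteristic functions of $X_1$ under $\PP$ and $\Q$. Since $X\geqslant0$,
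\begin{align*}
1-|\chi_N(t)|^2&=\e^{-2\Lambda_X(\vartheta_N)}\,\E\Big[\e^{\vartheta_N(X_1+X_2)}\big(1-\cos(t(X_1-X_2))\big)\Big]\\
&\geqslant\e^{-2\Lambda_X(\vartheta^\star)}\big(1-|\chi(t)|^2\big).
\end{align*}
As $|\varphi_N(t)|\leqslant|\chi_N(\vartheta_Nt)|^m$ and $\vartheta_N\to\vartheta^\star$, condition (ii) again follows from \eqref{chi}.
\end{itemize}
Lemma~\ref{lem:local} with $\beta=1$ now yields one formula for all time scales.

\begin{proposition}\label{prop:all}
Let $\alpha>0$, and assume {\rm(A)} if $\alpha\leqslant1$. As $N\to\infty$ with $Na$ an integer,
\[P_N(a)\sim\frac{\e^{K_N(s_N)}}{s_N\sqrt{2\pi K_N''(s_N)}}.\]
\end{proposition}

\begin{rem}
For gamma rates with shape $r$ and rate parameter $\lambda$, the case singled out in \cite[Section~3]{HKM}, the formula is explicit, with $s_N=(a\lambda-r)/(r/N+a/n)$. In general it is the counterpart of the Poisson case of \cite[Thms.\ 1 and 2]{HM1}. There the exponent is further expanded in powers of $N/n$ or $n/N$, whereas we leave it in saddlepoint form.\hfill$\diamondsuit$
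\end{rem}

\section{Asymptotics for the infinite-server system}\label{sec:Q}

Let $\alpha=1$ and $k=Na$, and let $\overline F$ be the complementary distribution function of the service times. Numbering the slots backwards from time $1$, the number of customers present at time $1$ is distributed as $\Pois(R_N)$, where \cite[Section~5.1]{HKM}
\[R_N:=\sum_{i=1}^N\omega_iX_i,\qquad\omega_i:=N\int_{(i-1)/N}^{i/N}\overline F(x)\,\dd x.\]
We study $Q_N(a):=\PP(\Pois(R_N)\geqslant Na)$ and $q_N(a):=\PP(\Pois(R_N)=Na)$ for $a>\nu\int_0^1\overline F(x)\,\dd x$. We assume that $\overline F$ is continuous on $[0,1]$, and that there is a $\tau>0$, with $\tau\overline F(0)$ in the interior of the domain of $\Lambda_X$, such that
\begin{equation}\label{tau}
\int_0^1\overline F(x)\,\Lambda_X'\big(\tau\overline F(x)\big)\,\dd x=\frac a{1+\tau}.
\end{equation}
This is the first-order condition for the twist used in \cite[Section~5.1]{HKM}, which equals $\log(1+\tau)$. The variable $X$ may be lattice.

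First we compare sums with integrals. Let $f$ be twice continuously differentiable on $[0,\overline F(0)]$, and put $d_i:=\overline F((i-1)/N)-\overline F(i/N)$, so that $\sum_id_i\leqslant1$. On slot $i$, expand $f(\overline F(x))$ around $\omega_i$. The linear term integrates to zero, and hence
\begin{equation}\label{sum}
\bigg|\sum_{i=1}^Nf(\omega_i)-N\int_0^1f\big(\overline F(x)\big)\,\dd x\bigg|\leqslant\|f''\|_\infty\sum_{i=1}^Nd_i^2\leqslant\|f''\|_\infty\max_id_i\to0.
\end{equation}

Now twist $T_N:=R_N-\Gamma_k$ by $\tau$. Under $\Q$ the variable $X_i$ is twisted by $\tau\omega_i$, and $E_1,\ldots,E_k$ are exponential with rate $1+\tau$. Apply \eqref{sum} with $f(w)$ equal to $\Lambda_X(\tau w)$, $w\Lambda_X'(\tau w)$ and $w^2\Lambda_X''(\tau w)$ in turn. Together with \eqref{tau}, this gives
\[\E\,\e^{\tau T_N}\sim\e^{-NJ},\qquad\E_\Q T_N\to0,\qquad\frac{\Var_\Q T_N}N\to\frac{v}{(1+\tau)^2},\]
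where
\[J:=a\log(1+\tau)-\int_0^1\Lambda_X\big(\tau\overline F(x)\big)\,\dd x,\qquad v:=a+(1+\tau)^2\int_0^1\overline F(x)^2\,\Lambda_X''\big(\tau\overline F(x)\big)\,\dd x.\]
The summands of $T_N$ have uniformly bounded third absolute moments under $\Q$, because $0\leqslant\tau\omega_i\leqslant\tau\overline F(0)$. Lyapunov's central limit theorem therefore gives (i) with $m=N$. Condition (ii) follows from \eqref{chi}, applied to the $Na$ exponential summands. Combining \eqref{dual}, \eqref{twist} and Lemma~\ref{lem:local}, with $\beta=1+\tau$ and with $\beta=\tau$, we obtain the following.

\begin{proposition}\label{prop:queue}
Let $\alpha=1$, let $\overline F$ be continuous on $[0,1]$, and let $\tau>0$ solve \eqref{tau}, with $\tau\overline F(0)$ in the interior of the domain of $\Lambda_X$. As $N\to\infty$ with $Na$ an integer,
\[q_N(a)\sim\frac{\e^{-NJ}}{\sqrt{2\pi vN}},\qquad Q_N(a)\sim\frac{1+\tau}\tau\,\frac{\e^{-NJ}}{\sqrt{2\pi vN}}.\]
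\end{proposition}

\begin{rem}
This is \cite[Prop.\ 5.1]{HKM}, with continuity of $\overline F$ in place of twice differentiability. There, the step from the central limit theorem to a point probability rests on a continuity correction. Here Lemma~\ref{lem:local} supplies the local estimate that this step requires.\hfill$\diamondsuit$
\end{rem}

\section{Conclusion}

In terms of arrival epochs, the mixed Poisson tail compares two independent samples whose sizes are of order $N^\alpha$ and $N$. One sample can be replaced by its mean once its size is much larger than the square of the size of the other. This explains why the thresholds $2$ and $\frac12$ are reciprocal, and why one lemma proves both halves of the main result of \cite{HKM}.

The reduction uses that the outer process is a counting process, so it does not cover the general L\'evy processes of \cite{HM1}. We have also not treated the point probabilities $p_N(a)$ for $\alpha<1$, which depend on the twisted law at a finer scale than Lemma~\ref{lem:local} resolves.

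\end{document}
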